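\documentclass{scrartcl}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Uniform strong convexity and the optimal rate of Sinkhorn's algorithm for fully discrete entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the source measure has a density, the dual of entropic optimal transport is strongly convex uniformly in the regularization parameter $\eps$. We prove that this remains true when both marginals are discrete, as long as $\eps$ exceeds the square of the discretization scale. For the quadratic cost and two clouds of $n$ random points, the dual functional grows quadratically, with a constant independent of $\eps$ and $n$, for all $\eps\gtrsim(\log n/n)^{2/d}$. The underlying densities need only be bounded above and below. Their supports may be any two planar convex bodies, two convex bodies of which one is smooth and uniformly convex, or the cube. The same conclusion holds for $\eps\gtrsim h^2$ on arbitrary meshes of size $h$, for H\"older densities on the cube. It follows that Sinkhorn's algorithm contracts at the optimal rate $1-\Theta(\eps)$ from any starting point, and that the Hessian in the ordinary differential equation governing the solution has a uniformly bounded inverse. Examples show that the threshold is sharp for meshes, and sharp up to the logarithm for random clouds.
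\end{abstract}

\section{Introduction}

Optimal transport (OT) goes back to Monge and, in its linear programming form, to Kantorovich. Much of its present use in numerical analysis, statistics and machine learning rests on entropic regularization \cite{Cuturi,BCCNP}. In practice, the regularization is nearly always applied after both marginals have been replaced by samples or by grids.

This paper is devoted to the resulting fully discrete problem
\[
\max_{\gamma\in\Pi(\rho,\mu)}\int b(x,y)\dd\gamma-\eps\Ent(\gamma\,|\,\rho\otimes\mu),
\qquad \rho=\sum_{i=1}^n\rho_i\delta_{x_i},\quad \mu=\sum_{j=1}^N\mu_j\delta_{y_j},
\]
where $\Pi(\rho,\mu)$ is the set of couplings and $\Ent$ is the relative entropy. The choice $b(x,y)=\ip xy$ corresponds to the quadratic cost. The dual problem is
\begin{equation}\label{dual}
\min_{\psi\in\R^N}\Phi(\psi,\eps):=\int\eps\log\Big(\sum_{j=1}^N\mu_je^{(b(x,y_j)+\psi_j)/\eps}\Big)\dd\rho(x)-\sum_{j=1}^N\mu_j\psi_j .
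\end{equation}
Its solution $\psi(\eps)$ can be computed by Sinkhorn's algorithm, or by integrating an ordinary differential equation (ODE) in $\eps$ \cite{CSM,NP,HNP,NOP}. Both methods are governed by the smallest nontrivial eigenvalue of the Hessian,
\[
\lambda(\eps):=\min_{v\text{ nonconstant}}\frac{\ip v{\nabla^2_{\psi,\psi}\Phi(\psi(\eps),\eps)v}}{\Var_\mu(v)} .
\]
Indeed, the ODE inverts this Hessian, and the asymptotic contraction factor of Sinkhorn's algorithm is $1-\eps\lambda(\eps)$ \cite{Knight}.

If $\rho$ is instead a density on a convex body, bounded above and below, then $\lambda(\eps)$ is bounded below uniformly in $\eps$. Delalande \cite{Delalande} proved this for the quadratic cost. Chizat, Delalande and Va\v skevi\v cius \cite{CDV} used estimates of this type to obtain the rate $1-\Theta(\eps)$ for Sinkhorn's algorithm with a continuous marginal; see also \cite{CCGT}. Nenna, Omarov and Pass \cite{NOP} rely on such a bound to integrate the semi-discrete ODE for general costs. They regard it as peculiar to the semi-discrete case, and leave open whether it has a fully discrete counterpart.

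Much less is known for discrete marginals. The general guarantees for Sinkhorn's algorithm are a contraction factor $1-e^{-C/\eps}$ \cite{FL} and sublinear bounds \cite{AWR,DGK}. Recent refinements involve constants that depend on the instance \cite{Wang,CX}. Closer to our setting, Berman \cite{Berman} showed that for regular densities on the torus the discrete iterates follow a parabolic Monge--Amp\`ere flow, up to a discretization error. Wormell and Reich \cite{WR} proved spectral convergence when a sample from a smooth density is transported to itself.

Some restriction on $\eps$ is necessary, because for fixed discrete marginals $\lambda(\eps)$ may vanish exponentially fast. If the points have spacing $h$, a perturbation of the semi-discrete case reaches $\eps\ge h$ (Theorem \ref{thm:generic}), and for arbitrary targets one cannot go further. But the regularized plan is blurred over distances of order $\sqrt\eps$, so the resolution of the data is only used at $\eps\approx h^2$. This is the regime that multiscale solvers aim for \cite{Schmitzer}.

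We prove uniform strong convexity down to this scale. For the quadratic cost, we show that
\begin{equation}\label{SC}
\boxed{\ \Var_\mu(v)\le C\,(1+\osc v)\,\big[\Phi(\psi(\eps)+v,\eps)-\Phi(\psi(\eps),\eps)\big]\quad\text{for all }v\in\R^N\ }
\end{equation}
and that $c\le\lambda(\eps)\le C$, for all $\eps\in[\eps^*,1]$. The constants depend neither on $\eps$ nor on the number of points. We treat two kinds of discretization.
\begin{itemize}
\item For clouds of $n$ random points, $\eps^*=C(\log n/n)^{2/d}$ (Theorem \ref{thm:cloud}). The densities are only assumed to be bounded above and below, on convex domains satisfying (H1) below. In particular, the optimal map need not be Lipschitz.
\item For arbitrary meshes of size $h$ and positive H\"older densities on the cube, $\eps^*=Ch^2$ (Theorem \ref{thm:mesh}).
\end{itemize}
Since \eqref{SC} is global, Sinkhorn's algorithm reaches accuracy $\delta$ in $O(\eps^{-1}\log(1/\delta))$ iterations from any starting point (Theorem \ref{thm:sinkhorn}). To our knowledge, this is the first contraction rate for such problems that is polynomial in $\eps$ and independent of their size.

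The proof for clouds never compares the discrete solution with the solution for the underlying densities. We show instead that the marginal constraints force each thickened Laguerre cell of the discrete solution to have volume of order $\eps^{d/2}$, however elongated it is. A random cloud resolves all convex sets of that volume at once. This lets us dominate an auxiliary semi-discrete problem, with smaller regularization, by the discrete one.

The cells play the role of the sections in Caffarelli's regularity theory. Our geometric lemmas are analogues of his uniform density estimate \cite{Caf96} (see \cite{SY} for the planar case) and of the engulfing property \cite{GH}. For meshes we also adapt the perturbation method of \cite{Caf90}; related large-scale regularity results appear in \cite{GHO,GK}.

\paragraph{Overview of the paper}
Section \ref{sec:convex} contains the hypotheses and the proof of \eqref{SC}. Section \ref{sec:algo} draws the consequences for the ODE and for Sinkhorn's algorithm. The examples of Section \ref{sec:examples} show that the thresholds are essentially optimal. A regularity estimate needed only for meshes is proved in Appendix \ref{app}.

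\section{Fully discrete entropic optimal transport and its dual functional}\label{sec:convex}

Let $X,Y\subset\R^d$ be convex bodies containing the supports of $\rho$ and $\mu$, and let $0<\eps\le1$. We assume that the functions $b(\cdot,y_j)$ have first and second derivatives bounded on $X$, uniformly in $j$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d,X,Y$, on these bounds, and on the densities or density bounds in the hypotheses. They never depend on $\eps$, $n$, $N$, or the individual points and weights. We write $|L|$ for the volume of $L$ and $B_r(z)$ for a Euclidean ball.

To $\psi\in\R^N$ we associate
\[
\varphi(x)=\eps\log\sum_j\mu_je^{(b(x,y_j)+\psi_j)/\eps},\qquad
\pi_j(x)=\mu_je^{(b(x,y_j)+\psi_j-\varphi(x))/\eps}.
\]
The probability vector $\pi(x)$ is defined for every $x\in X$, and we call $\pi$ a \emph{Gibbs kernel at level $\eps$}. With $m(\psi):=\int\pi\dd\rho$, one has
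\[
\nabla_\psi\Phi=m(\psi)-\mu,\qquad \ip v{\nabla^2_{\psi,\psi}\Phi\,v}=\frac1\eps\int\Var_{\pi(x)}(v)\dd\rho(x).
\]
The minimizer $\psi(\eps)$ is unique once we impose $\sum_j\mu_j\psi_j=0$. Unless stated otherwise, $\varphi$ and $\pi$ are those of $\psi(\eps)$. Then $\int\pi\dd\rho=\mu$, the optimal plan is $\gamma_{ij}=\rho_i\pi_j(x_i)$, and
\begin{equation}\label{bregman}
\Phi(\psi(\eps)+v,\eps)-\Phi(\psi(\eps),\eps)=\eps\int\Lambda_{\pi(x)}(v/\eps)\dd\rho(x),
\end{equation}
where $\Lambda_p(w):=\log\sum_jp_je^{w_j}-\sum_jp_jw_j\ge0$. Applying \eqref{SC} to $tv$ and letting $t\to0$ shows that \eqref{SC} implies $\lambda(\eps)\ge2/C$.

\subsection{Preliminary results on the convexity of the objective function}

We begin with the semi-discrete estimate. The argument comes from \cite{Delalande,CDV}, and we include it for completeness.

\begin{lem}\label{lem:semi}
Let $\hat\pi$ be any Gibbs kernel at a level $\hat\eps\le1$, let $x$ be uniformly distributed on $X$, and put $\hat m=\mathbb E\hat\pi(x)$. Then for all $v\in\R^N$,
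\[
\Var_{\hat m}(v)\lesssim(1+\osc v)\,\hat\eps\,\mathbb E\Lambda_{\hat\pi(x)}(v/\hat\eps).
\]
\end{lem}

\begin{proof}
Adding $C|x|^2$ to $b$ does not change the kernel, so we may assume that each $b(\cdot,y_j)$ is convex. Let $\hat\psi$ be the vector defining $\hat\pi$, and let $\varphi_t,\pi_t$ be associated with $\hat\psi+tv$. Set $m_t=\mathbb E\pi_t(x)$ and $H(t)=\mathbb E\partial_t^2\varphi_t(x)$. We have $\partial_t\varphi_t=\ip{\pi_t}v$ and $\partial_t^2\varphi_t=\Var_{\pi_t}(v)/\hat\eps$.

The function $\varphi_t(x)$ is jointly convex in $(t,x)$, so $\log\int_Xe^{-\varphi_t}\dd x$ is concave in $t$ by Pr\'ekopa's theorem \cite{Prekopa}. Differentiating twice gives $\Var_\nu(\partial_t\varphi_t)\le\int\partial^2_t\varphi_t\dd\nu$, where $\nu$ is the probability measure on $X$ proportional to $e^{-\varphi_t}$. Since $\osc_X\varphi_t\lesssim1$, the measure $\nu$ is comparable to the uniform one. Hence
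\[
\Var_{m_t}(v)=\Var(\partial_t\varphi_t(x))+\hat\eps H(t)\le CH(t).
\]
For $a\in[\min v,\max v]$ we have
\[
\Big|\frac{\mathrm d}{\mathrm dt}\ip{m_t}{(v-a)^2}\Big|=\frac1{\hat\eps}\big|\mathbb E\Cov_{\pi_t(x)}\big((v-a)^2,v\big)\big|\le2H(t)\osc v .
\]
Therefore $\Var_{m_0}(v)\le CH(t)+2\osc v\int_0^tH$. Multiply by $2(1-t)$ and integrate over $[0,1]$. The claim follows because $\int_0^1(1-t)H(t)\dd t=\hat\eps\,\mathbb E\Lambda_{\hat\pi(x)}(v/\hat\eps)$ by Taylor's formula.
\end{proof}

\begin{lem}\label{lem:dom}
If $p,q$ are probability vectors with $p\le Mq$, then $\Lambda_p\le3M\Lambda_q$.
\end{lem}

\begin{proof}
Both sides are invariant under adding a constant to $w$, so assume $\ip qw=0$. Put $\ell=\Lambda_q(w)=\log\ip q{e^w}$. If $\ell\le1$, then
\[
\Lambda_p(w)\le\ip p{e^w-1-w}\le M(e^\ell-1)\le2M\ell .
\]
If $\ell\ge1$, Jensen's inequality gives $\ip q{w_-}=\ip q{w_+}\le\log(1+e^\ell)\le2\ell$. Thus $\Lambda_p(w)\le\log M+\ell+2M\ell\le3M\ell$.
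\end{proof}

\begin{proposition}\label{prop:transfer}
Suppose that there are a Gibbs kernel $\hat\pi$ at a level $\hat\eps\in[\eps/M,\eps]$ and a random pair $(x,x')$, with $x$ uniform on $X$, such that
\[
\mathrm{law}(x')\le M\rho,\qquad\hat\pi(x)\le M\pi(x')\ \text{ almost surely},\qquad\mu\le M\,\mathbb E\hat\pi(x).
\]
Then \eqref{SC} holds with a constant that depends also on $M$.
\end{proposition}

\begin{proof}
Let $\hat v=(\hat\eps/\eps)v$. Then $\Var_\mu(v)\le M^3\Var_{\hat m}(\hat v)$. By Lemma \ref{lem:semi}, the last variance is at most $C(1+\osc v)\,\eps\,\mathbb E\Lambda_{\hat\pi(x)}(v/\eps)$. By Lemma \ref{lem:dom}, the expectation is at most $3M^2\int\Lambda_\pi(v/\eps)\dd\rho$. We conclude by \eqref{bregman}.
\end{proof}

This settles the perturbative range, for a generic cost and with no assumption on the target. Recall that $W_\infty(\rho,f)\le h$ means that some coupling of $\rho$ and $f$ moves no point farther than $h$.

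\begin{thm}[Generic costs]\label{thm:generic}
Let $f$ be a probability density on $X$, bounded above and below, and let $W_\infty(\rho,f)\le h$. Then \eqref{SC} holds for every $\mu$ and every $\eps\in[h,1]$.
\end{thm}

\begin{proof}
Take $\hat\pi=\pi$, and draw $x'$ given $x$ according to the coupling of $f$ and $\rho$. Since $|\nabla\log\pi_j|\lesssim1/\eps$, we have $\pi(x)\asymp\pi(x')$. The bounds on $f$ give $\mathrm{law}(x')\asymp\rho$. Hence $\mathbb E\pi(x)\asymp\mu$, and Proposition \ref{prop:transfer} applies.
\end{proof}

\subsection{The geometry of thickened Laguerre cells}

For the rest of this section $b(x,y)=\ip xy$. Then $\varphi$ is convex and $\nabla\varphi(x)=\sum_j\pi_j(x)y_j\in Y$. This subsection uses no other property of $\varphi$.

We call a convex body $Z$ \emph{round} if there are radii $0<r<R$ such that each point of $\partial Z$ lies on the boundary of a ball of radius $r$ contained in $Z$, and of a ball of radius $R$ containing $Z$. A $C^2$ boundary with positive curvature suffices. We assume the following.
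\begin{itemize}
\item[(H1)] Either $d\le2$, or at least one of $X$ and $Y$ is round, or $X=Y=[0,1]^d$.
\end{itemize}

\begin{defn}[Thickened Laguerre cell]
For $x\in X$ and $y\in Y$, the \emph{gap} is
\[
\Delta(x,y):=\varphi(x)-\ip xy-\min_{X}\big(\varphi-\ip\cdot y\big)\ge0 .
\]
The cell of $y$ at height $s>0$, its polar set and its dual cell are
\[
K=K(y,s):=\{x\in X:\Delta(x,y)\le s\},\qquad P:=s(K-K)^\circ,\qquad A=A(y,s):=Y\cap(y+\tfrac12P),
\]
where $S^\circ=\{\xi:\ip u\xi\le1\text{ for all }u\in S\}$. We write $\|\cdot\|_P$ for the norm with unit ball $P$.
\end{defn}

We use the following standard facts without comment. For a convex body $L$ with centroid $z$, one has $z+\frac1{d+1}(L-L)\subset L$, and $|L|\,|(L-L)^\circ|\asymp1$ by John's theorem. If $Z$ is $X$ or $Y$, $z\in Z$ and $r\lesssim1$, then $Z\cap B_r(z)$ contains a ball of radius $cr$. Finally, $|Z\cap(z+kS)|\le k^d|Z\cap(z+S)|$ for $k\ge1$.

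Note that $\Delta(x,\nabla\varphi(x))=0$, and that for each $y$ there is $x_y\in X$ with $\Delta(x_y,y)=0$. Since $\Delta(\cdot,y)$ is uniformly Lipschitz, $K$ contains a ball of radius $cs$ when $s\le1$. By convexity, $K(y,ks)\subset x_y+k(K-x_y)$ for $k\ge1$. Consequently
\begin{equation}\label{growth}
|K(y,ks)|\le k^d|K|,\qquad|\ip{x-x_y}\xi|\le\max\{s,\Delta(x,y)\}\quad(x\in X,\ \xi\in P).
\end{equation}
We also have the identity
\begin{equation}\label{four}
\Delta(x,y)+\Delta(x',y')-\Delta(x,y')-\Delta(x',y)=\ip{x-x'}{y'-y}.
\end{equation}
Let $y'\in A$ and $x'=x_y$. Taking $x=x_{y'}$ in \eqref{four} and using \eqref{growth} gives $\Delta(x_y,y')\le s/2$. Taking a general $x$ then gives
\begin{equation}\label{near}
\Delta(x,y')\le\tfrac32\Delta(x,y)+s\qquad(x\in X,\ y'\in A).
\end{equation}
Next let $z$ be the centroid of $K$. Taking $x'=z$ in \eqref{four} and maximizing over $x\in K$ gives
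\begin{equation}\label{far}
\Delta(z,y')\ge\frac s{d+1}\|y'-y\|_P-s\qquad(y'\in Y).
\end{equation}

The main geometric point is that intersecting with $Y$ costs the dual cell only a bounded factor in volume. We need one preparatory lemma.

\begin{lem}\label{lem:thick}
Let $Z$ be $X$ or $Y$, and assume that $Z$ is round or that $d\le2$. Let $L\subset Z$ and $S=-S$ be convex bodies with $L-L\subset S$ and $\diam S\lesssim\diam L$. Then $|Z\cap(z+S)|\gtrsim|S|$ for every $z\in L$.
\end{lem}

\begin{proof}
The convex set $Z\cap(z+S)$ contains $L$, and hence a segment of length $\ell=\diam L$. This settles $d=1$. If $d=2$ and $w$ is the inradius of $S$, the set also contains a disc of radius $cw$. Its area is therefore at least $cw\ell\gtrsim|S|$.

Now let $Z$ be round. Let $o$ be the midpoint of the segment, and let $\delta$ be its distance to $\partial Z$. The outer ball at the nearest boundary point contains the segment, so $\delta\ge\ell^2/(8R)$. If $\delta\ge r$, then $B_r(o)\subset Z$. If $\delta<r$, the inner ball at that point has centre $o+(r-\delta)e$ for a unit vector $e$. It contains $o+u$ whenever $\ip ue\ge0$ and $|u|^2\le r\delta$.

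In both cases $Z$ contains a half-ball of radius $c\ell$ centred at $o$. So it contains half of $o+c'S$ for some constant $c'\le1$. As $o+c'S\subset z+2S$, we get $|Z\cap(z+2S)|\gtrsim|S|$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:product}
Under (H1), $|K(y,s)|\,|A(y,s)|\asymp s^d$ for all $y\in Y$ and $0<s\le1$.
\end{lem}

\begin{proof}
Since $|K||P|\asymp s^d$, only the lower bound needs proof.

\emph{Round and planar domains.} Let $P'=s(A-A)^\circ$, which contains $K-K$. By convexity of $Y$, every $y'\in Y$ satisfies $y'-y\in(1+2\|y'-y\|_P)(A-y)$. Let $\theta=\frac1{2(d+1)}$, $x\in X\cap(z+\theta P')$ and $y'=\nabla\varphi(x)$. By \eqref{four} and \eqref{far},
\[
\Delta(x,y)=\Delta(z,y)+\ip{x-z}{y'-y}-\Delta(z,y')\le2s+\theta s(1+2\|y'-y\|_P)-2\theta s\|y'-y\|_P\le3s .
\]
Thus
\begin{equation}\label{bipolar}
X\cap(z+\theta P')\subset K(y,3s).
\end{equation}
The set $P$ contains the centred ball of radius $s/\diam K\lesssim1$. So $A$ contains a ball of radius $cs/\diam K$. This gives $\diam P'\lesssim\diam K$ and $\diam A\gtrsim s$. Likewise, $P'$ contains the centred ball of radius $s/\diam A$. By \eqref{bipolar}, $K(y,3s)$, and therefore $K$, contains a ball of radius $cs/\diam A$. This gives $\diam P\lesssim\diam A$.

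If $Y$ is round or $d\le2$, Lemma \ref{lem:thick} with $(Z,L,S)=(Y,A,P)$ yields $|A|\gtrsim|P|\asymp s^d/|K|$. If $X$ is round, the lemma with $(X,K,P')$ and \eqref{bipolar} yield $|K|\gtrsim|P'|\asymp s^d/|A|$.

\emph{The cube.} We argue by reflection, as in \cite{Jhaveri}. Let $\Gamma$ be the group generated by the reflections in the faces of $Q=[0,1]^d$. Let $\sigma:\R^d\to Q$ be the associated folding map, which is $1$-Lipschitz. Extend the gap to $\R^d\times\R^d$ by
\begin{equation}\label{unfold}
\Delta(x,y):=\Delta(\sigma x,\sigma y)+\tfrac12|x-y|^2-\tfrac12|\sigma x-\sigma y|^2\ \ge\ \Delta(\sigma x,\sigma y).
\end{equation}
This function has the form $u(x)+u^*(y)-\ip xy$ and is invariant under the diagonal action of $\Gamma$. For each $x$ it vanishes at some $y$, and for each $y$ at some $x$. Hence $u$ and $u^*$ are conjugate convex functions. Moreover, $u-|x|^2/2$ is periodic.

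The convex set $\tilde K=\{x\in\R^d:\Delta(x,y)\le s\}$ meets boundedly many copies of $Q$, and $\sigma\tilde K\subset K$. So $|\tilde K|\lesssim|K|$, and $\tilde P=s(\tilde K-\tilde K)^\circ$ has volume at least $cs^d/|K|$. The proof of \eqref{near}, carried out on $\R^d$, shows that $\Delta(z,y')\le3s$ for $y'\in y+\frac12\tilde P$. This set too therefore meets boundedly many copies of $Q$. By \eqref{unfold} and \eqref{far}, $\sigma$ maps it into $Y\cap(y+4(d+1)P)$. Hence $|\tilde P|\lesssim|A|$.
\end{proof}

\subsection{Strong convexity on $[\eps^*,1]$}

Our hypothesis on point clouds is deterministic. It says that convex sets of volume much larger than $\eta$ carry roughly the right mass, whatever their shape.
\begin{itemize}
\item[(H2)] There are $0<\underline m\le\overline m$ and $\eta>0$ such that $\underline m|L|-\eta\le\rho(L)\le\overline m|L|+\eta$ for all closed convex $L\subset X$. The same holds for $\mu$ and all closed convex $L\subset Y$.
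\end{itemize}
Constants will not depend on $\eta$.

\begin{lem}\label{lem:sample}
Let $\rho$ and $\mu$ be the empirical measures of i.i.d.\ samples, each of size at least $n\ge3$, from densities bounded above and below on $X$ and on $Y$. The two samples may depend on each other. For every $a>0$, with probability at least $1-n^{-a}$, (H2) holds with $\eta=C_a\log n/n$.
\end{lem}

\begin{proof}
Ellipsoids form a class of finite Vapnik--Chervonenkis dimension. By the relative deviation inequalities for such classes \cite[Theorem 5.1]{BBL}, with probability at least $1-n^{-a}/2$ every ellipsoid $E$ satisfies $\frac12f(E)-\eta\le\rho(E)\le2f(E)+\eta$, where $f$ is the law of the sample. By John's theorem, a convex body $L$ contains an ellipsoid of volume at least $d^{-d}|L|$ and lies in one of volume at most $d^d|L|$. A bounded convex set with empty interior lies in ellipsoids of arbitrarily small volume. The same argument applies to $\mu$.
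\end{proof}

We now use the marginal constraints.

\begin{lem}[Volume of the cells]\label{lem:volume}
Assume (H1), (H2) and $\eps\ge C\eta^{2/d}$. Then
\begin{equation}\label{V}
|K(y,s)|\asymp\rho(K(y,s))\asymp\mu(A(y,s))\asymp s^{d/2}\qquad(y\in Y,\ \eps\le s\le1).
\end{equation}
\end{lem}

\begin{proof}
For $x,x'\in X$, the definition of $\pi$ gives
\begin{equation}\label{tilt}
\pi_j(x)=\pi_j(x')\exp\frac{\ip{x-x'}{y_j-y}-\Delta(x,y)+\Delta(x',y)}\eps .
\end{equation}
Take $x'=x_y$. If $y_j\in A$ and $\Delta(x,y)\ge s$, the exponent is at most $-\Delta(x,y)/(2\eps)$ by \eqref{growth}. Since $\eps\le s$, it follows that $\sum_{y_j\in A}\pi_j(x)\le2e^{-\Delta(x,y)/(2s)}$ for every $x\in X$. Integrating against $\rho$, we find
\[
\underline m|A|-\eta\le\mu(A)\lesssim\sum_{k\ge1}e^{-k/2}\rho(K(y,ks))\lesssim|K|+\eta .
\]

For the converse, let $S=\frac1{2(d+1)}(K-K)$, so that $z+2S\subset K$. For $x'\in z+S$ and $u\in S$, sum \eqref{tilt} over $j$ with $x=x'+u$. This gives $\sum_j\pi_j(x')e^{\ip u{y_j-y}/\eps}\le e^{s/\eps}$. By Jensen's inequality,
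\[
\sum_j\pi_j(x')e^{\ip u{y_j-y}/s}\le e .
\]
Let $u$ run over the $2d$ endpoints of the axes of the John ellipsoid of $S$. Then $\max_u\ip u\xi\ge cs\|\xi\|_P$ for all $\xi$, so $\sum_j\pi_j(x')e^{c\|y_j-y\|_P}\le2de$. Thus $\pi(x')$ gives mass at least $\frac12$ to $y+CP$. Integrating over $x'\in z+S$, we find
\[
c|K|-\eta\le\rho(z+S)\le2\mu\big(Y\cap(y+CP)\big)\lesssim|A|+\eta .
\]

By Lemma \ref{lem:product}, the larger of $|K|$ and $|A|$ is at least $cs^{d/2}$, which is a large multiple of $\eta$. The two estimates therefore give $|K|\asymp|A|$. Lemma \ref{lem:product} shows that both are of order $s^{d/2}$, and (H2) gives the bounds on their masses.
\end{proof}

\begin{lem}\label{lem:kernel}
Assume \eqref{V}. There is a constant $\kappa\ge1$ such that, for all $x,x'\in X$, $y,y'\in Y$ and all $j$,
\begin{gather}
\pi_j(x)\asymp\mu_j\,\eps^{-d/2}e^{-\Delta(x,y_j)/\eps},\label{gauss}\\
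\Delta(x',y')\le\kappa\big(\eps+\Delta(x,y)+\Delta(x',y)+\Delta(x,y')\big).\label{engulf}
\end{gather}
\end{lem}

\begin{proof}
The upper bounds in \eqref{V} are trivial for $s>1$. Summing over the cells $K(y,k\eps)$, we obtain
\begin{equation}\label{partition}
\int e^{-t\Delta(x,y)/\eps}\dd\rho(x)\asymp\int_Xe^{-t\Delta(x,y)/\eps}\dd x\asymp\eps^{d/2}\qquad(y\in Y,\ \tfrac12\le t\le2).
\end{equation}
The function $\pi_j$ is a multiple of $e^{-\Delta(\cdot,y_j)/\eps}$, and $\int\pi_j\dd\rho=\mu_j$. This proves \eqref{gauss}.

Let $s$ be the sum in parentheses in \eqref{engulf}. Since $\Delta\lesssim1$, we may assume that $s\le\frac14$ and $\Delta(x',y')>2s$. Put $\bar y=(y+y')/2$. The function $\frac12(\Delta(\cdot,y)+\Delta(\cdot,y'))$ equals $\Delta(\cdot,\bar y)$ plus a constant, and evaluating at $x$ shows that this constant is at most $s$. Hence
\[
K(\bar y,s)\subset K(y,4s)\cap\{|\ell|\le4s\},\qquad\ell:=\Delta(\cdot,y')-\Delta(\cdot,y).
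\]
The function $\ell$ is affine. Its oscillation on $K(y,4s)$ is at least $\ell(x')-\ell(x)\ge\Delta(x',y')-2s$. A slab of relative width $\theta$ contains at most a fraction $d\theta$ of a convex body, because the body contains a double cone of full height over each slice. So \eqref{V} gives
\[
c\le\frac{|K(\bar y,s)|}{|K(y,4s)|}\le\frac{8ds}{\Delta(x',y')-2s},
\]
which proves \eqref{engulf}.
\end{proof}

\begin{thm}[Strong convexity for point clouds]\label{thm:cloud}
Assume (H1) and (H2), and let $\eps^*=C\eta^{2/d}$ with $C$ large. Then for every $\eps\in[\eps^*,1]$, inequality \eqref{SC} holds and $\lambda(\eps)\asymp1$. In particular, for the random clouds of Lemma \ref{lem:sample}, these conclusions hold with probability at least $1-n^{-a}$, simultaneously for all
\[
C_a\Big(\frac{\log n}n\Big)^{2/d}\le\eps\le1 .
\]
\end{thm}

\begin{proof}
By Lemma \ref{lem:volume} we have \eqref{V}, and we use only this estimate and its consequences. We check the hypotheses of Proposition \ref{prop:transfer} for
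\[
\hat\pi_j(x)=\frac{\mu_je^{-\kappa\Delta(x,y_j)/\eps}}{Z(x)},\qquad Z(x)=\sum_k\mu_ke^{-\kappa\Delta(x,y_k)/\eps}.
\]
This is a Gibbs kernel at level $\eps/\kappa$. Given $x$, let $y=\nabla\varphi(x)$, and draw $x'$ from $\rho$ conditioned on $K(y,\eps)$.

By \eqref{near}, $\Delta(x,\cdot)\le\eps$ on $A(y,\eps)$, so $Z(x)\gtrsim\eps^{d/2}$. Summing \eqref{gauss} over $j$ gives $Z(x)\lesssim\eps^{d/2}$. By \eqref{engulf}, $\Delta(x',y_j)\le\kappa(2\eps+\Delta(x,y_j))$. Together with \eqref{gauss}, this yields
\[
\hat\pi_j(x)\lesssim\mu_j\eps^{-d/2}e^{-\Delta(x',y_j)/\eps}\lesssim\pi_j(x').
\]
Next, $\mathbb E\hat\pi_j(x)\gtrsim\mu_j\eps^{-d/2}|K(y_j,\eps)|\gtrsim\mu_j$.

Finally, suppose that $x'\in K(\nabla\varphi(x),\eps)$. Then \eqref{engulf}, with $x$ and $x'$ exchanged, gives $x\in K(\nabla\varphi(x'),2\kappa\eps)$. So the density of $\mathrm{law}(x')$ with respect to $\rho$ is at most $C\eps^{-d/2}|K(\nabla\varphi(x'),2\kappa\eps)|\lesssim1$. This proves \eqref{SC}, and with it $\lambda(\eps)\gtrsim1$.

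For the upper bound on $\lambda$, note that $\pi_j\pi_k$ is a multiple of $e^{-2\Delta(\cdot,\bar y)/\eps}$, where $\bar y=(y_j+y_k)/2\in Y$. By \eqref{partition}, $\int\pi_j\pi_k\dd\rho\asymp\int_X\pi_j\pi_k\dd x$. Let $v_j$ be the first coordinate of $y_j$. Since $\Var_\pi(v)=\frac12\sum_{j,k}\pi_j\pi_k(v_j-v_k)^2$, we get
\[
\frac1\eps\int\Var_\pi(v)\dd\rho\lesssim\frac1\eps\int_X\Var_\pi(v)\dd x=\int_X\partial_{11}\varphi\dd x\lesssim1 .
\]
When $\eps^*\le1$, the measure $\mu$ gives mass at least $c$ to each of two fixed balls in $Y$ that are separated in the first coordinate. Hence $\Var_\mu(v)\gtrsim1$.
\end{proof}

A Cartesian grid of spacing $h$ leaves slabs of width $h$ empty, so it satisfies (H2) only with $\eta\gtrsim h$. To treat grids we must show that the cells are not elongated. We do so under the following hypothesis.
\begin{itemize}
\item[(H3)] $X=Y=[0,1]^d$, and $W_\infty(\rho,f)\le h$, $W_\infty(\mu,g)\le h$ for positive probability densities $f,g\in C^\alpha([0,1]^d)$, with $\alpha\in(0,1)$.
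\end{itemize}
For instance, partition the cube into arbitrary sets of diameter at most $h$, and put the mass of each set at one of its points. The two marginals may use different partitions. Constants will not depend on $h$.

Let $\omega(\eps)$ be the least $M$ such that every cell $K(y,\eps)$, $y\in Y$, has diameter at most $M\sqrt\eps$ and inradius at least $\sqrt\eps/M$.

\begin{proposition}\label{prop:round}
Assume (H3), $h^2\le\eps\le1$, and the upper bound in \eqref{gauss} with a constant $C_1$. Then $\omega(\eps)\le M_0$, where $M_0$ depends only on $d,f,g,C_1$.
\end{proposition}

The proof is given in Appendix \ref{app}. The proposition and Lemma \ref{lem:volume} each supply what the other needs, and we close the loop by continuation along the curve $\eps\mapsto\psi(\eps)$.

\begin{thm}[Strong convexity for meshes]\label{thm:mesh}
Assume (H3), and let $\eps^*=Ch^2$ with $C$ large. Then for every $\eps\in[\eps^*,1]$, \eqref{V} and \eqref{SC} hold, and $\lambda(\eps)\asymp1$.
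\end{thm}

\begin{proof}
Let $L$ be a convex subset of the cube that contains a ball of radius $2h$. Its $h$-neighbourhood lies in the dilate of $L$ by $3/2$ about the centre of that ball. The $h$-neighbourhood of the dilate by $1/2$ lies in $L$. Hence $\rho(L)\asymp|L|\asymp\mu(L)$.

The proof of Lemma \ref{lem:volume} applies (H2) only to the sets $K(y,ks)$, $z+S$, $A$ and $Y\cap(y+CP)$, with $s\ge\eps$. Both $K$ and $P$ increase with $s$, so all these sets have inradius at least $c\sqrt\eps/\omega(\eps)$. If this number is at least $2h$, then \eqref{V} and \eqref{gauss} hold with constants depending only on $d,f,g$. Proposition \ref{prop:round} thus provides a constant $M_0$, which we may take larger than $\omega(1)\lesssim1$, such that
\[
c\sqrt\eps/\omega(\eps)\ge2h\quad\Longrightarrow\quad\omega(\eps)\le M_0 .
\]
Choose $\eps^*\ge(6M_0h/c)^2$. On $[\eps^*,1]$, the bound $\omega\le3M_0$ then implies $\omega\le M_0$.

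The gap $\Delta$ depends continuously on $\eps$ in the uniform norm. So if $\eps'$ is close to $\eps$, each cell of either problem lies between the cells of the other at half and at twice its height. Thus $\omega(\eps)$ and $\omega(\eps')$ differ by a factor at most $3$. The set $\{\omega\le M_0\}$ is therefore open and closed in $[\eps^*,1]$, and it contains $1$. Hence \eqref{V} holds on the whole interval, and the proof of Theorem \ref{thm:cloud} applies unchanged.
\end{proof}

\section{Consequences for the governing ODE and for Sinkhorn's algorithm}\label{sec:algo}

By the implicit function theorem the curve $\psi(\eps)$ is smooth. Differentiating the optimality condition gives the governing ODE
\begin{equation}\label{ODE}
\nabla^2_{\psi,\psi}\Phi(\psi(\eps),\eps)\,\psi'(\eps)+\partial_\eps\nabla_\psi\Phi(\psi(\eps),\eps)=0 .
\end{equation}
Theorems \ref{thm:cloud} and \ref{thm:mesh} bound the inverse of its Hessian, which is the fully discrete counterpart of the estimate used in \cite{NOP}. They also control the speed of the solution.

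\begin{thm}
In the setting of Theorem \ref{thm:cloud} or \ref{thm:mesh}, $\Var_\mu(\psi'(\eps))\lesssim1/\eps$ on $[\eps^*,1]$. In particular, the length of this part of the curve in $L^2(\mu)$ is bounded independently of the number of points.
\end{thm}

\begin{proof}
Let $\ell_j(x)=\log(\pi_j(x)/\mu_j)$. Direct differentiation gives $\ip v{\partial_\eps\nabla_\psi\Phi}=-\eps^{-1}\int\Cov_\pi(v,\ell)\dd\rho$. Test \eqref{ODE} against $\psi'$, and use the Cauchy--Schwarz inequality and \eqref{gauss}. This yields
\[
\eps\lambda(\eps)\Var_\mu(\psi')\le\int\Var_\pi(\psi')\dd\rho\le\int\Var_\pi(\ell)\dd\rho\lesssim1+\int(\Delta/\eps)^2\dd\gamma .
\]
The last integral is bounded by \eqref{gauss} and \eqref{partition}.
\end{proof}

The next estimate certifies an approximate solution, however it was computed, by its marginal error.

\begin{proposition}\label{prop:PL}
Assume \eqref{SC}. Let $v=\psi-\psi(\eps)$ satisfy $\osc v\lesssim1$, and put $\delta=\Phi(\psi,\eps)-\Phi(\psi(\eps),\eps)$. Then
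\[
\Var_\mu(v)\lesssim\delta\lesssim\Ent(\mu\,|\,m(\psi)).
\]
\end{proposition}

\begin{proof}
The first inequality is \eqref{SC}. For the second, assume $\ip\mu v=0$. Write $m=m(\psi)$ and $H=\sum_j(\sqrt{m_j}-\sqrt{\mu_j})^2$, so that $H\le\Ent(\mu\,|\,m)$. We have $m-\mu=(\sqrt m-\sqrt\mu)^2+2\sqrt\mu(\sqrt m-\sqrt\mu)$. By convexity of $\Phi$,
\[
\delta\le\ip{m-\mu}v\le H\osc v+2\sqrt{H\Var_\mu(v)}\lesssim H+\sqrt{H\delta}.
\]
Hence $\delta\lesssim H$.
\end{proof}

Sinkhorn's algorithm is the iteration $\psi^{k+1}_j=\psi^k_j-\eps\log(m_j(\psi^k)/\mu_j)$. We set $\delta_k=\Phi(\psi^k,\eps)-\Phi(\psi(\eps),\eps)$. The passage from quadratic growth to a contraction follows the scheme of \cite{CDV}.

\begin{thm}[Rate of Sinkhorn's algorithm]\label{thm:sinkhorn}
In the setting of Theorem \ref{thm:generic}, \ref{thm:cloud} or \ref{thm:mesh}, for every $\psi^0\in\R^N$ and every $k\ge1$,
\[
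\delta_{k+1}\le(1-c\eps)\delta_k,\qquad
\Var_\mu(\psi^k-\psi(\eps))+\eps\Ent(\mu\,|\,m(\psi^k))\le C(1-c\eps)^k .
\]
In the setting of Theorem \ref{thm:cloud} or \ref{thm:mesh} this rate is optimal: the linearization of the iteration at $\psi(\eps)$, modulo constants, has an eigenvalue at least $1-C\eps$.
\end{thm}

\begin{proof}
Let $\varphi^k,\pi^k,m^k$ be associated with $\psi^k$. By Jensen's inequality,
\[
\delta_{k+1}-\delta_k=\eps\int\log\Big(\sum_j\pi^k_j\frac{\mu_j}{m_j^k}\Big)\dd\rho-\eps\Ent(\mu\,|\,m^k)\le-\eps\Ent(\mu\,|\,m^k).
\]
For $k\ge1$ we have $\psi^k_j=-\eps\log\int e^{(b(x,y_j)-\varphi^{k-1}(x))/\eps}\dd\rho$. The same formula with $\varphi$ gives $\psi_j(\eps)$. Hence $\osc(\psi^k-\psi(\eps))\le\osc_X(\varphi^{k-1}-\varphi)\lesssim1$, and in particular $\delta_1\lesssim1$. Proposition \ref{prop:PL} now gives both estimates. Finally, the linearization is $\mathrm{Id}-\eps\,\mathrm{diag}(\mu)^{-1}\nabla^2_{\psi,\psi}\Phi$, which has the eigenvalue $1-\eps\lambda(\eps)$.
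\end{proof}

\begin{rem}[Below the threshold]
In the setting of Theorem \ref{thm:cloud} or \ref{thm:mesh}, let $0<\eps<\eps^*\le1$ and put $\beta=\eps^*\log(1/\min_j\mu_j)$. Then $|\Phi(\cdot,\eps)-\Phi(\cdot,\eps^*)|\le\beta$. The vectors $\psi^k$ with $k\ge1$, $\psi(\eps)$ and $\psi(\eps^*)$ have bounded oscillation, by the formula in the last proof. Applying \eqref{SC} at $\eps^*$ to $\psi^k$ and to $\psi(\eps)$ gives $\Var_\mu(\psi^k-\psi(\eps))\lesssim\delta_k+\beta$. The proofs above then show that $\delta_{k+1}\le(1-c\eps)\delta_k$ as long as $\delta_k\ge\beta$. For two clouds of $n$ random points, the rate $1-c\eps$ thus holds for \emph{every} $\eps\le1$ until the error reaches $Cn^{-2/d}(\log n)^{1+2/d}$.
\end{rem}

\section{Examples}\label{sec:examples}

We now test the thresholds, again with $b(x,y)=\ip xy$.

\subsection{Grids and random clouds}

Let $\rho=\mu$ be uniform on $n$ points of the cube. By uniqueness the optimal plan is symmetric. It also satisfies $\gamma_{ij}\gamma_{ji}=\gamma_{ii}\gamma_{jj}e^{-|x_i-x_j|^2/\eps}$, so $\gamma_{ij}\le n^{-1}e^{-|x_i-x_j|^2/(2\eps)}$. Taking the first coordinate as the test vector $v$, we obtain
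\begin{equation}\label{upper}
\lambda(\eps)\Var_\mu(v)\le\frac1n\sum_{i\ne j}\frac{|x_i-x_j|^2}\eps\,e^{-|x_i-x_j|^2/(2\eps)} .
\end{equation}

For the Cartesian grid of spacing $h$ and $\eps\le h^2$, this gives $\lambda(\eps)\lesssim e^{-h^2/(4\eps)}$. So the order of the threshold in Theorem \ref{thm:mesh} is optimal.

For $n$ independent uniform points, the right side of \eqref{upper} has expectation $O(n\eps^{d/2})$, while $\Var_\mu(v)\to1/12$. Hence $\lambda(\eps)\to0$ in probability whenever $\eps=o(n^{-2/d})$. So the threshold in Theorem \ref{thm:cloud} is optimal up to the logarithm.

\subsection{A disconnected target}

Let $\rho$ be uniform on the midpoints of a partition of $[-\frac12,\frac12]$ into an even number of intervals of length $h$. Let $\mu=\frac12(\delta_0+\delta_1)$. By symmetry $\psi(\eps)=0$, and the point $x$ is sent to $1$ with probability $(1+e^{-x/\eps})^{-1}$. For $\eps\le h$ we get
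\[
\lambda(\eps)\le\frac4\eps\int e^{-|x|/\eps}\dd\rho\lesssim\frac h\eps\,e^{-h/(2\eps)} .
\]
Thus the threshold in Theorem \ref{thm:generic} is optimal. Some hypothesis on the target is needed to pass from $h$ to $h^2$.

\begin{rem}[What is not proved]
We do not know whether the logarithm in Theorem \ref{thm:cloud} can be removed when $d\ge2$, or whether (H1) can be dropped when $d\ge3$. Our sharpness example uses the same sample for both marginals, and we prove no matching example for independent samples. Theorem \ref{thm:mesh} covers neither curved domains nor rough densities. All constants depend on the dimension.
\end{rem}

\appendix
\section{Proof of Proposition \ref{prop:round}}\label{app}

We use two classical results.
\begin{itemize}
\item[(a)] Given positive, periodic, H\"older densities with the same mean, there is a convex function $u_0$, unique up to a constant, such that $u_0-|x|^2/2$ is periodic and $\nabla u_0$ pushes the first density to the second. It is of class $C^{2,\beta}$ for some $\beta>0$, and it solves the Monge--Amp\`ere equation classically \cite{Cordero}.
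\item[(b)] For a constant $a>0$ and continuous data on the unit sphere, the Dirichlet problem $\det D^2w=a$ has a convex Aleksandrov solution, and the comparison principle holds. Let $q$ be a convex quadratic polynomial with $\det D^2q=a$. If $\|w-q\|_{L^\infty(B_1)}\le E$ with $E$ small, then $\|w-q\|_{C^3(B_{1/4})}\le CE$. The smallness and the constant depend only on $d$ and on bounds for the eigenvalues of $D^2q$. Indeed, the estimates of Pogorelov and Evans--Krylov bound the derivatives of $w$ in $B_{1/2}$, where $w-q$ then solves a linear uniformly elliptic equation with smooth coefficients; see \cite{Figalli}.
\end{itemize}

\begin{proof}
Every cell $K(y,\eps)$ has inradius at least $c\eps$ and bounded diameter. We may therefore assume that $\eps$ is smaller than a constant $\eps_0$, to be chosen last.

\emph{Step 1: unfolding and rescaling.} Extend $\Delta=u+u^*-\ip\cdot\cdot$ to $\R^d\times\R^d$ as in \eqref{unfold}. Glue $\gamma$ to the two couplings given by (H3), and sum the images of the result under the diagonal action of $\Gamma$. Keeping the same letters for the unfolded objects, we obtain a measure on quadruples $(x',x,y,y')$ with marginals $f,\rho,\mu,g$. The densities $f$ and $g$ are now periodic and H\"older on $\R^d$. We have $|x-x'|\le h$ and $|y-y'|\le h$, and the marginal of $(x,y)$ is at most $C_1\eps^{-d/2}e^{-\Delta/\eps}\rho\otimes\mu$.

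As $\eps\to0$, so that $h\to0$ too, any limit of these plans couples $f$ with $g$ and is concentrated where the limiting gap vanishes. By the Arzel\`a--Ascoli theorem and (a), $u$ therefore converges uniformly, up to constants, to $u_0$. Fix $M_1$ such that the eigenvalues of $D^2u_0$ lie in $[2/M_1,M_1/2]$.

Fix $y_0\in[0,1]^d$, and let $x_0=x_{y_0}$ and $a=f(x_0)/g(y_0)$. For $r>0$, move $(x_0,y_0)$ to the origin, and divide lengths by $r$, masses by $r^d$ and the gap by $r^2$. The rescaled potential is $u_r(\xi)=r^{-2}\Delta(x_0+r\xi,y_0)$. With $\delta=\sqrt\eps/r$, the parameter $\eps$ becomes $\delta^2$, and $h$ becomes at most $\delta$.

In Steps 2 and 3 we work in the rescaled variables. We assume that $r$, $\delta$ and $E$ are small, and that
\begin{equation}\label{flat}
|u_r-q|\le E\ \text{ on }B_4,\qquad\det D^2q=a,\qquad M_1^{-1}\le D^2q\le M_1,
\end{equation}
for a quadratic polynomial $q$.

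\emph{Step 2: the mass lies near the graph.} If $|x|\le2$ and $\Delta(x,y)\le\delta$, then $\ip{y-\nabla q(x)}e\le M_1|e|^2+2E+\delta$ for all $|e|\le1$. Hence
\begin{equation}\label{slope}
|y-\nabla q(x)|\lesssim\sqrt{E+\delta}.
\end{equation}
In particular $\nabla q(0)$ is small, and $u_r$ is bounded and Lipschitz on $B_3$. Let $\Omega=\nabla q(B_{3/2})$. By \eqref{flat} and convexity,
\[
\Delta(x,y)\ge c|x|\quad(y\in\Omega,\ |x|\ge2),\qquad\Delta(x,y)\ge|y|-C\quad(|x|\le2).
\]
The first bound shows that $\partial u_r^*(\Omega)\subset B_2$, so $\Delta$ is Lipschitz on $B_3\times\Omega$. The measures $\rho$ and $\mu$ give bounded mass to unit balls. The two bounds therefore show that $e^{-\Delta/2}$ has bounded integral for $\rho\otimes\mu$ on $\{|x|\le2\text{ or }y\in\Omega\}$. The pairs in this set with $\Delta(x,y)\ge\delta$ thus carry mass at most $C\delta^{-d}e^{-1/(2\delta)}\le\delta^{d+1}$.

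Consider any other quadruple with $x'\in B_1$ or $y'\in\partial u_r(B_1)$. In the first case $|x|\le1+\delta$, so $\Delta(x,y)<\delta$, and \eqref{slope} gives $y,y'\in\Omega$. In the second case \eqref{slope} gives $y,y'\in\Omega$, so $\Delta(x,y)<\delta$ and $|x|\le2$. In both cases $(x,y)$ and $(x',y')$ lie in $B_3\times\Omega$. Hence, outside a set of mass $\delta^{d+1}$,
\begin{equation}\label{graph}
x'\in B_1\ \text{ or }\ y'\in\partial u_r(B_1)\quad\Longrightarrow\quad\Delta(x',y')\le t:=C\delta .
\end{equation}

\emph{Step 3: comparison.} Let $w$ solve $\det D^2w=a$ in $B_1$ with $w=u_r$ on $\partial B_1$. The comparison principle gives $|w-q|\le E$. We claim that
\begin{equation}\label{close}
|u_r-w|\lesssim r^\alpha+\delta^{1/3}\quad\text{on }B_1 .
\end{equation}
Let $\tau=C(r^\alpha+\delta^{1/2})$ with $C$ large, and set
\[
w_-=w+\tau(|\xi|^2-1),\qquad w_+=(1-\tau)w+\tau\max w .
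\]
Let $F$ be either $w_--u_r$ or $u_r-w_+$. Then $F\le0$ on $\partial B_1$. For $s\ge0$ put $U_s=\{F>s\}\subset B_1$. We show that
\begin{equation}\label{levels}
(1+c\tau)|U_{s+t}|\le|U_s|+C\delta^{d+1}.
\end{equation}

Let first $F=w_--u_r$, and let $y'\in\partial w_-(\xi)$ with $\xi\in U_{s+t}$. For $x'\in\overline B_1\setminus U_s$,
\[
u_r(x')-\ip{x'}{y'}\ge w_-(x')-s-\ip{x'}{y'}\ge w_-(\xi)-s-\ip\xi{y'}>u_r(\xi)-\ip\xi{y'}+t .
\]
By convexity, the inequality between the first and last terms also holds for $x'\notin\overline B_1$. So $y'\in\partial u_r(B_1)$, and $\Delta(x',y')>t$ for all $x'\notin U_s$. By \eqref{graph},
\[
g(\partial w_-(U_{s+t}))\le f(U_s)+\delta^{d+1}.
\]
Minkowski's determinant inequality gives $|\partial w_-(U_{s+t})|\ge(a^{1/d}+2\tau)^d|U_{s+t}|$. On bounded sets, $f$ and $g$ equal their values at the origin up to a factor $1+O(r^\alpha)$. This proves \eqref{levels} in the first case.

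Let now $F=u_r-w_+$, $x'\in U_{s+t}$ and $\Delta(x',y')\le t$. Then $|y'|\le C$. For $\xi\in\overline B_1\setminus U_s$,
\[
w_+(\xi)-\ip\xi{y'}\ge u_r(\xi)-s-\ip\xi{y'}\ge u_r(x')-\ip{x'}{y'}-s-t>w_+(x')-\ip{x'}{y'} .
\]
Thus $y'\in\partial w_+(U_s)$, and \eqref{graph} gives
\[
f(U_{s+t})\le g(\partial w_+(U_s)\cap B_C)+\delta^{d+1}.
\]
Since $|\partial w_+(U_s)|=(1-\tau)^da|U_s|$, we obtain \eqref{levels} again.

Suppose that $s_*=\max F$ exceeds $t$, and let it be attained at $\xi_*$. We claim that $|U_{s_*-t}|\gtrsim t^d$. In the first case, a subgradient of $w_-$ at $\xi_*$ is also one of $u_r$, and so is bounded. Hence $U_{s_*-t}\supset B_1\cap B_{ct}(\xi_*)$. In the second case, $w_+$ is convex and bounded and $u_r$ is Lipschitz. Hence $U_{s_*-t}\supset\xi_*+ct(B_1-\xi_*)$.

Since $\tau\ge\delta^{1/2}$, the error in \eqref{levels} can now be absorbed: $|U_s|\ge(1+c\tau/2)|U_{s+t}|$ for $0\le s\le s_*-2t$. As $|U_0|\lesssim1$, we get $s_*\lesssim t\tau^{-1}\log(1/\delta)\lesssim\delta^{1/3}$. Together with $|w_\pm-w|\lesssim\tau$, this proves \eqref{close}.

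\emph{Step 4: iteration.} Let $q'$ be the second-order Taylor polynomial of $w$ at $0$. By (b) and \eqref{close}, we have $\det D^2q'=a$, $|D^2q'-D^2q|\lesssim E$, and
\[
|u_r-q'|\lesssim E\theta^3+r^\alpha+\delta^{1/3}\quad\text{on }B_{4\theta},\quad\theta\le\tfrac1{16}.
\]
For a fixed small $\theta$, the error in \eqref{flat} at scale $\theta r$ is therefore at most $E/2+C(r^\alpha+\delta^{1/3})$.

Apply this at the scales $r_k=\theta^kr_0$, as long as $\sqrt\eps/r_k\le\delta_0$. The sum of the errors $E_k$, and hence the total change of $D^2q$, is at most $C(E_0+r_0^\alpha+\delta_0^{1/3})$. By induction, \eqref{flat} persists if $E_0,r_0,\delta_0$ are small and the initial Hessian is close to $D^2u_0(x_0)$. To start, take for $D^2q$ the multiple of $D^2u_0(x_0)$ with determinant $a$. By Step 1, $u\to u_0$ and $y_0-\nabla u_0(x_0)\to0$ uniformly as $\eps\to0$. So the initial conditions hold, uniformly in $y_0$, if we choose first $r_0$ and then $\eps_0$ small enough.

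The last scale satisfies $r\asymp\sqrt\eps$. There \eqref{flat} and \eqref{slope} give $\Delta(\cdot,y_0)\lesssim r^2$ on $B_r(x_0)$ and $\Delta(\cdot,y_0)\gtrsim r^2$ on $\partial B_r(x_0)$. Since $\Delta(\cdot,y_0)$ is convex and vanishes at $x_0$,
\[
[0,1]^d\cap B_{c\sqrt\eps}(x_0)\subset K(y_0,\eps)\subset B_{C\sqrt\eps}(x_0).
\]
This is the required bound on $\omega(\eps)$.
\end{proof}

\end{document}
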